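\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\dev{\mathrm{dev}}
\def\Var{\mathrm{Var}}

\begin{document}
\title{A Short Proof of the Tail Expansions of the Adjusted Standard-deviatile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the first- and second-order expansions of the adjusted standard-deviatile of a heavy-tailed risk, which are due to Chen, Mao and Yang. The Cauchy--Schwarz inequality bounds the deviatile from below, evaluating the loss at one quantile bounds it from above, and the gap between the two bounds is quadratically small. No expansion of the expectile is needed, and all constants come from one elementary integral. The argument also sharpens the remainder. The limit laws of the estimators at intermediate and extreme levels follow in a few lines.
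\end{abstract}

\section{Introduction}

Minimizing an expected loss produces two risk measures: the minimizer, and the minimum value or Bayes risk. For the asymmetric quadratic loss, the minimizer is the expectile $e_\tau$ of \cite{NP}. The minimum value is called the $\tau$-variance in \cite{TOH} and the variantile in \cite{FK}. To put it on the scale of the quantile $q_\tau$ of a risk $X$, \cite{CMY} introduced the \emph{adjusted standard-deviatile}, or \emph{deviatile}, defined by
\begin{equation}\label{dev}
\dev_\tau^2(X)=\min_{x\in\R}E\left[\frac{\tau}{1-\tau}(X-x)_+^2+(X-x)_-^2\right],\qquad 0<\tau<1,
\end{equation}
where $z_\pm=\max\{\pm z,0\}$. Their main result, on which all their limit theorems for estimators rest, is a second-order expansion of $\dev_\tau(X)/q_\tau$ as $\tau\uparrow1$.

Their proof, the only earlier one we know, substitutes $x=e_\tau$ in \eqref{dev}. It therefore needs the second-order expansions of both $e_\tau$ and $\Pr(X>e_\tau)$, which it takes from \cite{MNH} and \cite{DGS}. It then transfers the second-order condition from the quantile function to the survival function, expands a partial moment above $e_\tau$, moves the auxiliary function from the expectile level back to the level $\tau$, and combines the resulting expansions.

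In this paper we avoid all of these steps by never locating the minimizer. After rescaling, and up to negligible terms, the deviatile lies between $\langle u,v\rangle/\|u\|$ and $\|v\|$. Here $v$ is a vector formed from the upper quantiles and the mean of $X$, and $u$ is its explicit Pareto limit. The bounds differ by $O(\|v-u\|^2)$. Since the lower bound is linear in the quantile function, the second-order condition can simply be integrated. The only outside facts used are the standard uniform inequalities for regularly varying functions, which the earlier proof also uses.

The general ideas have a history. The insensitivity of a minimum value to small errors in the minimizer is the envelope principle; see \cite{Dan} and \cite{BS}, and see \cite{PD} for a recent sensitivity analysis of optimal portfolios under a second-order tail condition. Duality has been used to bound risk measures by weighted quantile integrals in \cite{DPR} for higher-moment risk measures, and in \cite{BKMR} and \cite{DT} for expectiles. Our first step, splitting the loss into a full square and a one-sided square, is also the first step in \cite{CMY}. The contribution here is the explicit pair of matching bounds.

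Section \ref{prelim} records the facts on regular variation that we use. Section \ref{exp} states the expansions, Section \ref{est} applies them to estimation, and Section \ref{concl} concludes. The proofs are in the Appendix.

\section{Preliminaries on Regular Variation}\label{prelim}

Let $X$ have distribution function $F$, quantiles $q_\tau=\inf\{x:F(x)\ge\tau\}$ and tail quantile function $U(t)=q_{1-1/t}$, $t>1$. We do not assume that $F$ is continuous. We always assume $E[X_-^2]<\infty$, since otherwise \eqref{dev} is infinite at every level.

\begin{definition}
For a measurable, eventually positive function $f$, we write $f\in\mathrm{RV}_\gamma$ if $f(tx)/f(t)\to x^\gamma$ as $t\to\infty$ for each $x>0$. We write $f\in2\mathrm{RV}_{\gamma,\rho}$, where $\rho\le0$, if some auxiliary function $A(t)\to0$ of eventually constant sign satisfies
\[
\frac{f(tx)/f(t)-x^\gamma}{A(t)}\longrightarrow x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.
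\]
Throughout, quotients by $\rho$ are read as their limits when $\rho=0$.
\end{definition}

We use two textbook inequalities. If $f\in\mathrm{RV}_\gamma$ and $\delta>0$, then Potter's bound gives a $t_0$ such that
\begin{equation}\label{potter}
f(tx)/f(t)\le2x^\gamma\max\{x^\delta,x^{-\delta}\},\qquad t,\,tx\ge t_0.
\end{equation}
If $U\in2\mathrm{RV}_{\gamma,\rho}$ with $\gamma>0$, then $|A|\in\mathrm{RV}_\rho$, and there is a function $A_0\sim A$ with the following property. For all $\varepsilon,\delta>0$ there is a $t_0$ such that
\begin{equation}\label{drees}
\left|\frac{U(tx)/U(t)-x^\gamma}{A_0(t)}-x^\gamma\,\frac{x^\rho-1}{\rho}\right|
\le\varepsilon x^{\gamma+\rho}\max\{x^\delta,x^{-\delta}\},\qquad t,\,tx\ge t_0.
\end{equation}
See Proposition B.1.9(5) and Theorems 2.3.3 and 2.3.9 of \cite{dHF}. If $U\in\mathrm{RV}_\gamma$ with $0<\gamma<1/2$, then $q_\tau\to\infty$ as $\tau\uparrow1$, and \eqref{potter} shows that $E[X^2]<\infty$.

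\section{Tail Expansions of the Deviatile}\label{exp}

For $0<\gamma<1/2$, put
\[
a=\gamma^{-1}-1,\qquad \beta_\gamma=\frac{a^{-\gamma}}{\sqrt{1-2\gamma}}.
\]
Our theorems carry the same numbers as their counterparts in \cite{CMY}.

\begin{theorem}\label{first}
If $U\in\mathrm{RV}_\gamma$ and $0<\gamma<1/2$, then $\dev_\tau(X)/q_\tau\to\beta_\gamma$ as $\tau\uparrow1$.
\end{theorem}

The known first-order behavior of the expectile, an input to the earlier proof, is now a consequence.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{first}, $e_\tau\sim a^{-\gamma}q_\tau$, and hence $\dev_\tau(X)\sim e_\tau/\sqrt{1-2\gamma}$.
\end{corollary}

The main theorem describes the relative error $w(\tau)$, defined by $\dev_\tau(X)=\beta_\gamma q_\tau(1+w(\tau))$.

\begin{theorem}\label{second}
Let $U\in2\mathrm{RV}_{\gamma,\rho}$ with auxiliary function $A$, where $0<\gamma<1/2$ and $\rho\le0$. As $\tau\uparrow1$,
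\begin{equation}\label{main}
w(\tau)=\xi_1q_\tau^{-1}+(\xi_2+o(1))\,A\big((1-\tau)^{-1}\big)+O(q_\tau^{-2}),
\end{equation}
where
\[
\xi_1=(2\gamma-1)a^\gamma E[X],\qquad
\xi_2=\frac{a^{-\rho}(2-3\gamma-\rho)}{(1-\gamma-\rho)(1-2\gamma-\rho)}+\frac{a^{-\rho}-1}{\rho}.
\]
If $E[X]=0$, the term $O(q_\tau^{-2})$ may be replaced by $\big(\Var(X)/(2\beta_\gamma^2)+o(1)\big)q_\tau^{-2}$.
\end{theorem}

\begin{remark}\label{zero}
In \cite{CMY} the expansion is written as
\[
w(\tau)=\xi_1q_\tau^{-1}(1+o(1))+\xi_2A\big((1-\tau)^{-1}\big)(1+o(1)).
\]
This follows from \eqref{main}, provided that $\xi_i(1+o(1))$ is read as $\xi_i+o(1)$. The distinction matters only when $\xi_i=0$, and then the literal reading can fail. For example, Student's $t_\alpha$-distribution with $\alpha>2$ has $\gamma=1/\alpha$, $\rho=-2\gamma$, $\xi_1=0$ and $A(t)\sim\frac{\alpha+1}{\alpha+2}U(t)^{-2}$. The last assertion of Theorem \ref{second} gives
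\[
\frac{w(\tau)}{A((1-\tau)^{-1})}\longrightarrow
\xi_2+\frac{\alpha(\alpha+2)}{2\beta_\gamma^2(\alpha+1)(\alpha-2)}\ne\xi_2.
\]
An example with $\xi_2=0$ is given at the end of the Appendix.
\end{remark}

\section{Estimation}\label{est}

In this section the hypotheses of Theorem \ref{second} are in force. Given levels $\tau_n\to1$, write $t_n=(1-\tau_n)^{-1}$ and $k_n=n(1-\tau_n)$. We suppose that
\begin{equation}\label{levels}
k_n\to\infty,\qquad \sqrt{k_n}\,q_{\tau_n}^{-1}\to\lambda_1\in\R,\qquad \sqrt{k_n}\,A(t_n)\to\lambda_2\in\R.
\end{equation}
The passage from an expansion to a limit law is the standard one of \cite{DGS} and \cite{CMY}. We include it for completeness.

\subsection{Intermediate level}

Let $\widehat\gamma$ and $\widehat q_{\tau_n}$ be estimators of $\gamma$ and $q_{\tau_n}$. Set $\widehat\dev_{\tau_n}=\beta_{\widehat\gamma}\,\widehat q_{\tau_n}$, with an arbitrary value if $\widehat\gamma\notin(0,1/2)$.

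\begin{theorem}\label{inter}
If $\sqrt{k_n}\,(\widehat\gamma-\gamma,\ \widehat q_{\tau_n}/q_{\tau_n}-1)\overset{d}{\to}(\Gamma,\Theta)$, then
\[
\sqrt{k_n}\left(\frac{\widehat\dev_{\tau_n}}{\dev_{\tau_n}}-1\right)\overset{d}{\longrightarrow}
m(\gamma)\Gamma+\Theta-\lambda_1\xi_1-\lambda_2\xi_2,
\]
where $m(\gamma)=(1-\gamma)^{-1}+(1-2\gamma)^{-1}-\log(\gamma^{-1}-1)$.
\end{theorem}

The sample enters only through $(\Gamma,\Theta)$, so the theorem applies equally to independent and to $\beta$-mixing observations. The limit is normal whenever $(\Gamma,\Theta)$ is jointly normal.

\subsection{Extreme level}

Let $p_n\uparrow1$ with $n(1-p_n)\to c<\infty$, so that $d_n=(1-\tau_n)/(1-p_n)\to\infty$. Extrapolation in the manner of \cite{W} gives the estimator $\widehat\dev^{\,*}_{p_n}=d_n^{\widehat\gamma}\,\widehat\dev_{\tau_n}$.

\begin{theorem}\label{extreme}
Let $\rho<0$ and $\sqrt{k_n}/\log d_n\to\infty$. If $\sqrt{k_n}\,(\widehat\gamma-\gamma)\overset{d}{\to}\Gamma$ and $\widehat\dev_{\tau_n}/\dev_{\tau_n}-1=O_p(k_n^{-1/2})$, then
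\[
\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\widehat\dev^{\,*}_{p_n}}{\dev_{p_n}}-1\right)\overset{d}{\longrightarrow}\Gamma.
\]
\end{theorem}

\begin{remark}\label{rhozero}
The corresponding statement in \cite{CMY} allows $\rho=0$. Theorems \ref{second} and \ref{inter} do cover that case, but here it must be excluded: the Appendix gives an example in which the limit is $\Gamma-1$.
\end{remark}

\section{Conclusion}\label{concl}

Up to a quadratically small error, the deviatile of a heavy-tailed risk is a linear combination of its mean and its upper quantiles. This accounts for both expansions. The coefficient $\xi_1$ comes from the weight on the mean, and $\xi_2$ is a weighted integral of the limit function in the second-order condition.

\section*{Appendix}

Write $\beta=\beta_\gamma$ and $b=a^{-\gamma}$, and let $h(s)=s^{-\gamma}-b$, which is positive on $(0,a)$. Since $\gamma a=1-\gamma$, direct integration gives
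\begin{equation}\label{I}
I(p):=\int_0^ah(s)s^{-p}\,ds=\frac{(1-\gamma)\,a^{-\gamma-p}}{(1-p)(1-\gamma-p)},\qquad p<1-\gamma.
\end{equation}
In particular, $I(0)=b$ and $I(\gamma)=\beta^2$.

\begin{proof}[Proof of Theorem \ref{first}]
Let $t=(1-\tau)^{-1}$ and $q=q_\tau=U(t)$, with $t>\max\{a,2\}$ so large that $q>0$. Put
\[
\mu=\frac{E[X]}{q},\qquad Q(s)=\frac{U(t/s)}{q},\qquad R(s)=Q(s)-s^{-\gamma},\qquad 0<s<t.
\]
The loss in \eqref{dev} equals $(t-2)(X-x)_+^2+(X-x)^2$, and $X/q$ is distributed as $Q(S)$ with $S$ uniform on $(0,t)$. Substituting $x=qy$, we get
\begin{equation}\label{scaled}
\frac{\dev_\tau^2(X)-\Var(X)}{q^2}=\min_{y\in\R}\left\{\Big(1-\frac2t\Big)\int_0^t(Q-y)_+^2\,ds+(y-\mu)^2\right\}.
\end{equation}
The right side lies between $(1-2/t)N^2$ and $N^2$, where
\[
N=\min_{y\in\R}N(y),\qquad N(y)=\left(\int_0^t(Q-y)_+^2\,ds+(y-\mu)^2\right)^{1/2}.
\]

We bound $N$ using two vectors in the Hilbert space $L^2(0,a)\oplus\R$:
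\[
u=(h,\ b),\qquad v=\big(Q-Q(a),\ Q(a)-\mu\big).
\]
As $\int_0^ah\,ds=b$, we have $\|u\|^2=\int_0^ah(h+b)\,ds=I(\gamma)=\beta^2$. For the same reason, $\int_0^ah(Q-y)\,ds+b(y-\mu)$ does not depend on $y$. Hence, for every $y$, the inequality $h\ge0$ and Cauchy--Schwarz give
\[
\langle u,v\rangle=\int_0^ah(Q-y)\,ds+b(y-\mu)\le\int_0^ah(Q-y)_+\,ds+b(y-\mu)\le\beta N(y).
\]
In the other direction, $N\le N(Q(a))=\|v\|$ because $Q$ is nonincreasing. Therefore
\[
\langle u,v\rangle\le\beta N\le\|u\|\,\|v\|\le\tfrac12\big(\|u\|^2+\|v\|^2\big)=\langle u,v\rangle+\tfrac12\|v-u\|^2.
\]
Taking $y=0$ above shows that $\langle u,v\rangle=\beta^2+\int_0^ahR\,ds-b\mu$. Also, $v-u=(R-R(a),\,R(a)-\mu)$. Thus
\begin{equation}\label{key}
\frac N\beta=1-\frac{b\mu}{\beta^2}+\frac1{\beta^2}\int_0^ahR\,ds+O\left(\int_0^aR^2\,ds+R(a)^2+\mu^2\right),
\end{equation}
with an implied constant that depends only on $\gamma$.

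Now let $t\to\infty$. Then $\mu\to0$, and $R\to0$ pointwise on $(0,a]$. By \eqref{potter} with $x=1/s$ and $\delta<1/2-\gamma$, dominated convergence gives $R\to0$ in $L^2(0,a)$. So $N\to\beta$ by \eqref{key}, and $\dev_\tau(X)/q\to\beta$ by \eqref{scaled}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Apply \eqref{drees} with $x=1/s$ and $\delta<1/2-\gamma$. Its right side is then $\varepsilon$ times a fixed function in $L^2(0,a)$. Consequently
\[
\frac{R(s)}{A(t)}\longrightarrow\psi(s):=s^{-\gamma}\,\frac{s^{-\rho}-1}{\rho}
\]
both in $L^2(0,a)$ and at $s=a$, and \eqref{key} becomes
\begin{equation}\label{N}
\frac N\beta=1-\frac{b\mu}{\beta^2}+\left(\frac1{\beta^2}\int_0^ah\psi\,ds+o(1)\right)A(t)+O(\mu^2).
\end{equation}
Here $-b\mu/\beta^2=\xi_1/q$. For $\rho<0$, formula \eqref{I} gives
\[
\frac1{\beta^2}\int_0^ah\psi\,ds=\frac1\rho\left(\frac{I(\gamma+\rho)}{I(\gamma)}-1\right)
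=\frac1\rho\left(\frac{a^{-\rho}(1-\gamma)(1-2\gamma)}{(1-\gamma-\rho)(1-2\gamma-\rho)}-1\right)=\xi_2,
\]
because $(1-\gamma)(1-2\gamma)=(1-\gamma-\rho)(1-2\gamma-\rho)+\rho(2-3\gamma-\rho)$. Letting $\rho\uparrow0$ extends this evaluation to $\rho=0$, by dominated convergence.

Finally, $q^2/t\le E[X^21_{\{X\ge q\}}]\to0$, so \eqref{scaled} yields $\dev_\tau^2(X)/q^2=N^2+(\Var(X)+o(1))q^{-2}$. Since $N\to\beta$, taking square roots gives
\begin{equation}\label{w}
1+w(\tau)=\frac N\beta+\left(\frac{\Var(X)}{2\beta^2}+o(1)\right)q^{-2}.
\end{equation}
As $\mu=E[X]/q$, relations \eqref{N} and \eqref{w} prove both assertions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $H(y)$ be the expression in braces in \eqref{scaled}. It is minimized at $e_\tau/q$, and $H(y)-y^2$ is convex. Hence
\[
\big(Q(a)-e_\tau/q\big)^2\le H(Q(a))-\min H\le\|v\|^2-(1-2/t)N^2\longrightarrow0.
\]
Since $Q(a)\to a^{-\gamma}$, the claim follows.
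\end{proof}

\begin{proof}[Proof of Theorem \ref{inter}]
With probability tending to one,
\[
\frac{\widehat\dev_{\tau_n}}{\dev_{\tau_n}}=\frac{\beta_{\widehat\gamma}}{\beta_\gamma}\cdot\frac{\widehat q_{\tau_n}}{q_{\tau_n}}\cdot\frac1{1+w(\tau_n)}.
\]
By \eqref{main} and \eqref{levels}, $\sqrt{k_n}\,w(\tau_n)\to\lambda_1\xi_1+\lambda_2\xi_2$. The derivative of $\gamma\mapsto\log\beta_\gamma$ is $m(\gamma)$, so the delta method gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extreme}]
With probability tending to one,
\begin{equation}\label{split}
\log\frac{\widehat\dev^{\,*}_{p_n}}{\dev_{p_n}}=(\widehat\gamma-\gamma)\log d_n
+\log\frac{\widehat\dev_{\tau_n}}{\dev_{\tau_n}}
+\log\frac{1+w(\tau_n)}{1+w(p_n)}
-\log\frac{U(t_nd_n)}{d_n^\gamma U(t_n)}.
\end{equation}
Take $\delta<-\rho$. Applying \eqref{potter} to $|A|$ gives $A(t_nd_n)=O(|A(t_n)|)$, and eventually $q_{p_n}\ge q_{\tau_n}$. So the third term is $O(k_n^{-1/2})$ by \eqref{main} and \eqref{levels}. The fourth is $O(|A(t_n)|)=O(k_n^{-1/2})$ by \eqref{drees}, and the second is $O_p(k_n^{-1/2})$ by hypothesis. After multiplication by $\sqrt{k_n}/\log d_n$, the right side therefore converges in distribution to $\Gamma$. This factor tends to infinity, so the delta method removes the logarithm.
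\end{proof}

\paragraph{Example for Remark \ref{zero}.}
For $\rho=0$ we have $\xi_2=m(\gamma)$, which runs continuously from $-\infty$ to $\infty$ on $(0,1/2)$. Choose $\gamma$ with $m(\gamma)=0$, and a positive $X$ with $U(t)=t^\gamma(1+1/\log t)$ for large $t$. Write $T=\log t$ and $A(t)=-1/(T(T+1))$. For large $t$,
\[
R(s)=A(t)\,s^{-\gamma}\log\frac1s+\frac{s^{-\gamma}\log^2s}{T(T+1)(T-\log s)}.
\]
Thus $U\in2\mathrm{RV}_{\gamma,0}$, and the first term integrates to zero against $h$. The error in \eqref{key} is $O(T^{-4})$, so \eqref{key} and \eqref{w} give
\[
T^3w(\tau)\longrightarrow\beta^{-2}\int_0^ah(s)s^{-\gamma}\log^2s\,ds>0.
\]
Hence $w(\tau)$ is not $O(q_\tau^{-1})$, although $\xi_2=0$.

\paragraph{Example for Remark \ref{rhozero}.}
Let $U(t)=t^\gamma\log t$, so that $\rho=0$ and $A(t)=1/\log t$. Take $k_n=\lfloor\log^2n\rfloor$ and $p_n=1-1/n$. Then $d_n=k_n$, $\lambda_1=0$ and $\lambda_2=1$. For any estimators as in Theorem \ref{inter}, all hypotheses of Theorem \ref{extreme} other than $\rho<0$ hold. The second and third terms of \eqref{split} are still $O_p(k_n^{-1/2})$, but
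\[
\log\frac{U(t_nd_n)}{d_n^\gamma U(t_n)}=\log\frac{\log n}{\log n-\log k_n}\sim\frac{\log d_n}{\sqrt{k_n}}.
\]
The limit is therefore $\Gamma-1$.

\end{document}
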